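# A SHORT CONSISTENCY PROOF FOR MAXIMUM ADJUSTED CHI-SQUARED TESTS, WITH CORRECTED NULL THRESHOLDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the consistency theorem of Jiang, Zhao, Ma and Fan (2022) for the maximum adjusted chi-squared statistics, when the ratio of the two sample sizes lies in $[1/C,C]$. The logarithmic null bound follows from one exponential moment of the sample labels. The linear lower bound holds for any two distinct Lebesgue densities, and follows from Lebesgue's differentiation theorem. The published null thresholds are not valid for every $C$. We prove them for $C<C_1\approx67.38$ in one dimension and for $C<C_2\approx26.15$ in higher dimensions, and we give counterexamples above these values. With an explicit larger constant, the null bounds hold for every $C$.

*Key words and phrases:* Chi-squared statistic, consistency, coupling, two-sample distribution comparison, variable screening.

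## 1. Introduction

Screening a variable in binary classification amounts to asking whether it has the same distribution in both classes. Given independent samples of sizes $n$ and $m$ from distributions $F$ and $G$ on $R^d$, one tests

$$H_0:F=G\quad\text{versus}\quad H_1:F\ne G. \tag{1.1}$$

For this problem, Jiang et al. (2022) introduced the maximum adjusted chi-squared (MAC) statistics, which maximize Pearson's statistic over partitions determined by pairs of observations. Their Theorem 1 concerns continuous random vectors and sample sizes with $1/C\le n/m\le C$. It states that MAC is below an explicit logarithmic threshold under $H_0$, and above a multiple of $n+m$ under $H_1$. We take "continuous" to mean having a Lebesgue density.

The only earlier proof that we know of is in the supplement to that article. We have not seen the supplement, so we cannot compare the proofs line by line. According to the article, a key step is a chi-squared limit for each local statistic. For a variant of MAC with $k$ locations, Jiang (2020) obtained a null bound of order $\sqrt{n\log k}$, assuming that the cell probabilities are bounded away from zero. Heller, Heller and Gorfine (2013) used the same type of partition to test independence, and their proof needs a locally continuous density. Heller and Heller (2016) used a result from integral geometry to show that distances from almost every center distinguish two distributions.

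There are three obstacles to a proof: (a) the partitions depend on the data; (b) a chi-squared limit does not control the far tail, particularly for cells with few observations; and (c) under $H_1$, the radii must come from an observation and cannot be chosen freely. The second obstacle affects the truth of the statement. Short intervals are known to give non-Gaussian constants in scans of a random walk (Shao (1995); Kabluchko and Wang (2014)). For the same reason, **the published null bounds are false for large $C$**. We prove each of them for every $C$ at which it is true, apart from one undecided boundary value, and we correct the constant for all other $C$.

Our proof treats the three MAC statistics together. Under $H_0$, we fix the pooled sample and use Jensen's inequality to make the labels independent. Pearson's statistic is then a sum of at most four independent squared sub-Gaussian variables. Under $H_1$, we use the fact that a derivative vanishes almost everywhere on the zero set of the function. No distributional approximation, uniform law of large numbers, or smoothness is needed.

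The ingredients have precedents. Comparing sampling schemes through Jensen's inequality goes back to Hoeffding (1963); see Luh and Pippenger (2011) for the coupling form. Hodara and Reynaud-Bouret (2018) couple permutation labels with independent ones in a different way. Barber (2024) and Lee and Kim (2026) give related bounds for weighted sums of exchangeable variables. The sub-Gaussian constant is due to Kearns and Saul (1998), and we derive it from the tangent bound of Jaakkola and Jordan (2000). Lemma 3 is a two-sample analogue of the characterization of independence by Hoeffding (1948) and Yanagimoto (1970).

Section 2 recalls the statistics and states the theorems. Section 3 gives a consequence for screening, and Section 4 contains a discussion. Complete proofs are in the **Supplementary Material** that follows it.

## 2. Two-Sample Distribution Comparison

Let $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ be independent copies of independent random vectors $X\sim F$ and $Y\sim G$. We observe the first $n$ and the first $m$ of them, respectively. Put $N=n+m$, $p=n/N$, and $q=m/N$.

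Suppose that a cell contains $P$ observations of $X$ and $Q$ observations of $Y$, and let $R=P+Q$. Its contribution to Pearson's statistic is

$$\frac{(P-pR)^2}{pR}+\frac{(Q-qR)^2}{qR}=\frac{(P-pR)^2}{pqR}=\frac{N^2pq}{R}\Big(\frac Pn-\frac Qm\Big)^2, \tag{2.1}$$

or zero if $R=0$. The statistic $T$ of a partition is the sum of these contributions.

### 2.1. Univariate case: $d=1$

Write $\rho_a(z)=|z-a|$. An ordered pair $(a,b)$ divides the line into the *inner cell*

$$A(a,b)=\{z:\rho_a(z)\le\rho_a(b)\} \tag{2.2}$$

and its complement. The statistic $\mathrm{MAC}_1$ is the maximum of $T$ over the pairs $(x_i,y_j)$ and $(y_j,x_i)$, for $i\le n$ and $j\le m$.

### 2.2. Multi-dimensional case: $d\ge2$

For a nonempty set $s\subsetneq\{1,\ldots,d\}$, write $\rho_a(z)=(|z_s-a_s|,\,|z_{s^c}-a_{s^c}|)$, using Euclidean norms. The pair $(a,b)$ divides $R^d$ into four cells, according to which of the two coordinatewise inequalities $\rho_a(z)\le\rho_a(b)$ hold. The inner cell (2.2) is the one where both hold.

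For $d=2$, $\mathrm{MAC}_2$ is the maximum of $T$ over the same pairs as before, with $s=\{1\}$. For $d\ge3$, $\mathrm{MAC}_3$ is the maximum over these pairs and over all $s$.

### 2.3. Consistency

**Assumption 1.** *The sample sizes satisfy $1/C\le n/m\le C$, where $C\ge1$ is fixed.*

Define

$$\kappa=\kappa(C)=\frac{C-1/C}{\log C}=\frac{2\sinh(\log C)}{\log C},\qquad \kappa(1)=2.$$

This function increases on $[1,\infty)$. Let $C_1\approx67.38$ and $C_2\approx26.15$ solve $\kappa(C_1)=16$ and $\kappa(C_2)=8$.

**Theorem 1.** *Let Assumption 1 hold, and fix $K\ge8$.*

(I). *Under $H_0$, each of the following holds with probability tending to one as $n,m\to\infty$, uniformly in the common distribution:*

- *(a)* $\mathrm{MAC}_1<K\log(2nm)+1$, *provided that $K>\kappa/2$;*
- *(b)* $\mathrm{MAC}_2<K\log(2nm)+3$, *provided that $K>\kappa$;*
- *(c)* $\mathrm{MAC}_3<K\log(2^{d+1}nm)+3$, *provided that $K>\kappa$. Here $d$ may vary with $N$.*

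(II). *Let $F\ne G$ be fixed distributions with Lebesgue densities, and let $\mathrm{MAC}_i$ be the statistic for their dimension. There is a constant $c_i>0$ such that, almost surely, $\mathrm{MAC}_i>c_i(n+m)$ for all large $n$ and $m$.*

The published thresholds are those with $K=8$. They therefore hold when $C<C_1$ in (a), and when $C<C_2$ in (b) and (c). For any $C$, a choice of $K>\max(8,\kappa)$ gives consistent tests. The next theorem shows that the provisos cannot be relaxed, except possibly to equality.

**Theorem 2.** *Fix $C>1$, and let $m=\lfloor Cn\rfloor$.*

(I). *If $K<\kappa/2$ and $F=G$ is uniform on $[0,1]$, then the probability of the inequality in (a) tends to zero.*

(II). *If $K<\kappa$ and $d\ge2$ is fixed, then there is a distribution $F=G$ with a density for which the probability of the inequality in (b) (if $d=2$) or (c) (if $d\ge3$) tends to zero along a subsequence.*

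**Remark 1.** For $d=1$, Theorem 1(II) also holds for all continuous distribution functions; see Section S2. For $d=2$, the absence of atoms is not enough. If $F$ and $G$ are uniform on $\{0\}\times[0,1]$ and $\{1\}\times[0,1]$, then $\mathrm{MAC}_2$ equals $\mathrm{MAC}_1$ of the second coordinates, and part (I) applies to it.

## 3. Variable Screening

Consider $V$ candidate variables, observed on $n$ independent subjects from one class and $m$ from the other. Call a variable *active* if its two class-conditional distributions differ. The variables may be dependent.

**Corollary 1.** *Let Assumption 1 hold, $K>\kappa$, and $\log V=o(N)$. Suppose that the active variables form a fixed finite set and have fixed class-conditional densities. With probability tending to one, the variables with $\mathrm{MAC}_1\ge K\log(2Vnm)+1$ are exactly the active ones.*

## 4. Discussion

The consistency of the MAC tests is unaffected by our correction, and so is the validity of the permutation calibration used by Jiang et al. (2022). What changes is the explicit threshold. The chi-squared limit of a local statistic does not involve $C$. In unbalanced samples, however, cells with about $\log N$ observations force a constant of order $C/\log C$.

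We have not decided whether $K=8$ works at $C=C_1$ in (a), or at $C=C_2$ in (b) and (c). Theorem 1(II) does not cover singular distributions when $d\ge2$.

## Supplementary Material

Sections S1 and S2 contain the whole proof of Theorem 1. Section S3 is needed only for the counterexamples.

### S1. Proof of Theorem 1(I)

Let $\eta$ be uniform on the vectors in $\{0,1\}^N$ with exactly $n$ ones. Let $\xi$ have $N$ independent Bernoulli$(p)$ coordinates. Assumption 1 gives $pq\ge C/(1+C)^2$.

**Lemma 1.** *There is a number $\gamma\in[1-(4Npq)^{-1/2},1]$ such that $E\varphi(\gamma(\eta-p))\le E\varphi(\xi-p)$ for every convex function $\varphi$ on $R^N$.*

*Proof.* Let $S=\sum_i\xi_i$ and $\beta=E(S-n)^+=E(n-S)^+\le\sqrt{Npq}/2$. Construct $\eta$ from $\xi$ by flipping $S-n$ uniformly chosen ones if $S>n$, or $n-S$ uniformly chosen zeros if $S<n$.

By symmetry, $\eta$ is uniform and independent of $S$. Again by symmetry, given $\eta$, each of its zeros came from a flip with probability $\beta/m$, and each of its ones with probability $\beta/n$. In both cases,

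$$E(\xi_i-p\mid\eta)=\gamma(\eta_i-p),\qquad \gamma=1-\frac{\beta}{Npq}.$$

Now apply Jensen's inequality. ∎

For a nonempty set $I\subset\{1,\ldots,N\}$, put $W_I(\eta)=\sum_{i\in I}(\eta_i-p)/\sqrt{pq|I|}$. By (2.1), a partition of the indices has statistic $T(\eta)=\sum_IW_I(\eta)^2$, summed over its nonempty cells.

**Lemma 2.** *For a fixed partition into at most four cells, $0<\theta<1$, and $t>0$,*

$$\Pr(T(\eta)\ge t)\le(1-\theta)^{-2}e^{-\theta\gamma^2t/\kappa}.$$

*Proof.* Write $p/q=e^{2h}$. The function $y\mapsto\log\cosh\sqrt y$ is concave, because $(\tanh x)/x$ decreases for $x>0$. For real $u$ and $v=u\cosh h$, its tangent at $h^2$ gives the Kearns–Saul inequality

$$\log Ee^{u(\xi_1-p)/\sqrt{pq}}=\log\frac{\cosh(h+v)}{\cosh h}-v\tanh h\le\frac{\tanh h}{2h}v^2=\frac{\sinh 2h}{4h}u^2\le\frac{\kappa u^2}{4}.$$

Here the ratios are read as limits at $h=0$, and the last step uses $|2h|\le\log C$. Hence $Ee^{uW_I(\xi)}\le e^{\kappa u^2/4}$ for every cell $I$. With $Z$ an independent standard normal variable,

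$$Ee^{\theta W_I(\xi)^2/\kappa}=Ee^{\sqrt{2\theta/\kappa}\,ZW_I(\xi)}\le Ee^{\theta Z^2/2}=(1-\theta)^{-1/2}.$$

Disjoint cells are independent under $\xi$, so $Ee^{\theta T(\xi)/\kappa}\le(1-\theta)^{-2}$. Since $T$ is a nonnegative quadratic form in the centered labels, Lemma 1 gives the same bound for $Ee^{\theta\gamma^2T(\eta)/\kappa}$. Markov's inequality completes the proof. ∎

*Proof of (a), (b), and (c) when $K>\kappa$.* Under $H_0$, we may generate the data by drawing $z_1,\ldots,z_N$ independently from $F$ and assigning them to the samples by an independent $\eta$. Condition on the $z_i$, and enlarge the maximum to all ordered pairs $(z_i,z_j)$. The family of partitions then does not depend on $\eta$.

Put $J=2nm$ if $d\le2$, and $J=2^{d+1}nm$ otherwise. There are at most $N^2$ or $2^dN^2$ partitions, respectively, and this number equals $J/(2pq)$. Lemma 2 and the union bound give

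$$\Pr(\mathrm{MAC}_i\ge t)\le\frac{J\,e^{-\theta\gamma^2t/\kappa}}{2pq(1-\theta)^2}. \tag{S.1}$$

Fix $\theta\in(\kappa/K,1)$ and take $t=K\log J$. Since $\gamma\to1$, the bound tends to zero, uniformly in $F$ and $d$. ∎

This proves all three published bounds for $C<C_2$. The wider range in (a) comes from the scarcity of small cells on the line.

*Proof of (a) when $K>\kappa/2$.* Keep the same conditioning, and let $t=K\log(2nm)=(2K+o(1))\log N$. Let $I$ be the smaller cell of a partition. We may assume that $I$ is nonempty, because otherwise $T=0$.

Intervals with a common center are nested, so at most $2N\log^2N$ partitions have $|I|\le\log^2N$. By Lemma 2, the probability that one of them has $T\ge t$ is at most $N^{1-2K\theta/\kappa+o(1)}$. This tends to zero for $\theta$ close to one.

Now let $|I|>\log^2N$. The centered label sums of the two cells are opposite, so $T\le2W_I^2$. Lemma 1 and the inequality $e^x\le1+x+3x^2/4$ for $|x|\le1$ give

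$$Ee^{u\gamma W_I(\eta)}\le e^{3u^2/4},\qquad |u|\le\sqrt{pq|I|}.$$

For large $N$ we may take $u=\pm(2\gamma/3)\sqrt{t/2}$, and Markov's inequality gives $\Pr(T\ge t)\le2e^{-\gamma^2t/6}$. The sum over at most $N^2$ partitions is at most $N^{2-K/3+o(1)}$, which tends to zero because $K\ge8$. ∎

### S2. Proofs of Theorem 1(II) and Corollary 1

**Lemma 3.** *Let $\mu$ and $\nu$ be probability measures with densities on $R^k$, where $k=1$ or $2$. If their distribution functions agree $\nu$-almost everywhere, then $\mu=\nu$.*

*Proof.* An integrable function on the line vanishes almost everywhere on the zero set of its primitive. Indeed, it is almost everywhere the derivative of the primitive, a derivative at a non-isolated zero must vanish, and the isolated zeros are countable.

Let $h$ be the difference of the densities, and $H$ that of the distribution functions. For $k=1$, we have just shown that $h=0$ almost everywhere on $\{H=0\}$. For $k=2$, put $h_1(t_1,t_2)=\int_{-\infty}^{t_1}h(u,t_2)\,du$. The same fact and Fubini's theorem give $h_1=0$ almost everywhere on $\{H=0\}$, and $h=0$ almost everywhere on $\{h_1=0\}$.

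In both cases, $\mu$ and $\nu$ have the same restriction to $\{H=0\}$. This restriction has total mass one, so $\mu=\nu$. ∎

*Proof of Theorem 1(II).* Take $s=\{1\}$ if $d\ge2$, and put $\Delta(a,b)=F(A(a,b))-G(A(a,b))$. Let $f$ and $g$ be the densities. Since $F\ne G$, we have $F\{f>g\}>0$.

By Lebesgue's differentiation theorem, for almost every $a\in\{f>g\}$, the neighborhood $\{z:\text{all entries of }\rho_a(z)\text{ are at most }r\}$ has more $F$-mass than $G$-mass when $r$ is small. For such $a$, the laws of $\rho_a(X)$ and $\rho_a(Y)$ differ. Both laws have densities, by polar coordinates in each block, and $\Delta(a,b)$ is the difference of their distribution functions at $\rho_a(b)$. Lemma 3 gives $\Pr(\Delta(a,Y)\ne0)>0$. Integrating over $a$, we find a constant $\delta>0$ with

$$\Pr(|\Delta(X,Y)|>\delta)>0.$$

The pairs $(x_j,y_j)$ are independent, so almost surely one of them has $|\Delta(x_j,y_j)|>\delta$. For each fixed $j$, the strong law of large numbers, applied conditionally on $(x_j,y_j)$, shows that the counts in $A(x_j,y_j)$ satisfy $P/n-Q/m\to\Delta(x_j,y_j)$. Almost surely, this holds for all $j$ at once. By (2.1) and $R\le N$, we eventually have

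$$\mathrm{MAC}_i>Npq\,\delta^2\ge\frac{C\delta^2}{(1+C)^2}(n+m).\qquad∎$$

For the univariate extension in Remark 1, take densities and differentiate with respect to $F+G$. Lemma 3 holds on the line whenever $\nu$ has no atoms. The common values of the two distribution functions are then dense in $[0,1]$, so monotonicity makes the functions equal.

*Proof of Corollary 1.* Fix $\theta\in(\kappa/K,1)$, and sum (S.1) over the inactive variables with $t=K\log(2Vnm)$. The sum is $O((2Vnm)^{1-\theta\gamma^2K/\kappa})$, which tends to zero. The threshold is $o(N)$, so by Theorem 1(II) the finitely many active variables are eventually all selected. ∎

### S3. Proof of Theorem 2

Fix a small $\varepsilon>0$, and put

$$\ell=\frac{(1-2\varepsilon)\log n}{(C-1)\log C},\qquad w=\frac{\ell}{n},\qquad L=\lceil n^{1-\varepsilon}\rceil.$$

Note that $Lw\to0$. In a set of probability $w$, the expected counts from the two samples are $\ell$ and about $C\ell$. Call the set *reversed* if its counts are instead $P=\lfloor C\ell\rfloor$ and $Q=\lfloor\ell\rfloor$. By (2.1), a cell with these counts contributes

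$$(1+o(1))\frac{(C-1)^2(C+1)}{C}\,\ell=(1-2\varepsilon+o(1))\,\kappa\log n. \tag{S.2}$$

For fixed $d$, all three thresholds are $(2K+o(1))\log n$.

**Lemma 4.** *Under $H_0$, among $L$ disjoint sets of probability $w$, at least two are reversed with probability tending to one. This probability does not depend on the sets or on $F$.*

*Proof.* The counts form two independent multinomial vectors, whose laws depend only on $n$, $m$, $w$, and $L$. Since $P$, $Q$, and $\ell$ are $O(\log n)$, the multinomial formula and Stirling's formula show that a given set is reversed with probability

$$\pi\sim\frac{e^{-\ell}\ell^P}{P!}\cdot\frac{e^{-C\ell}(C\ell)^Q}{Q!}=e^{-(C-1)\ell\log C+o(\ell)}=n^{-1+2\varepsilon+o(1)}.$$

The multinomial formula also shows that two given sets are both reversed with probability $(1+o(1))\pi^2$. Thus the number of reversed sets has mean $L\pi\to\infty$ and variance $o((L\pi)^2)$. Apply Chebyshev's inequality. ∎

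*Proof of part (I).* Apply Lemma 4 to $L$ disjoint intervals of length $w$, and rescale the first reversed one to $[-1,1]$. Given the counts, its observations are independent and uniform. With probability tending to one, they include some $x_i\in[-\varepsilon,\varepsilon]$ and some $y_j\in[1-3\varepsilon,1-2\varepsilon]$. Then

$$[-1+5\varepsilon,1-5\varepsilon]\subset A(x_i,y_j)\subset[-1,1].$$

By the law of large numbers, with probability tending to one, this cell contains between $(1-6\varepsilon)P$ and $P$ observations of $X$, and at most $Q$ of $Y$. By (2.1) and (S.2), its contribution is at least $(\kappa-O(\varepsilon)-o(1))\log n$. Since $\kappa>2K$, this exceeds the threshold when $\varepsilon$ is small. ∎

*Proof of part (II).* Choose $\varepsilon$ with $(1-2\varepsilon)\kappa>K$. By (S.2), it is enough to find one partition with two reversed cells. We construct $F=\sum_{j\ge1}F_j$, where $F_j$ has mass $2^{-j}$ and is designed for a sample size $n=n_j$.

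*Step 1: a singular component.* Work in the plane of the first two coordinates, and take $n$ so large that $Lw\le2^{-j-1}$. Put mass $w$ at each point $(k,k+1)$, for $k=1,\ldots,L$. Spread the remaining mass $2^{-j}-Lw$ uniformly over the diagonal $\{(t,t):1\le t\le L+1\}$. Successive components are translated along the diagonal so that their projections on each of the two axes are at least $2$ apart. We describe component $j$ in its untranslated coordinates.

Divide its diagonal into $10L$ equal pieces. The probability that some piece misses one of the samples is at most $20L\exp\{-n2^{-j-1}/(10L)\}$, which tends to zero as $n\to\infty$. Using also Lemma 4, choose $n_j>n_{j-1}$ so that, with probability at least $1-1/j$, every piece meets both samples and two atoms, indexed by $k<k'$, are reversed.

On this event, choose an $X$-observation $a$ and a $Y$-observation $b$ on the diagonal, with coordinates within $1/10$ of $(k+k'+1)/2$ and $k'+1/2$, respectively. Take $s=\{1\}$. In the plane, the partition given by $(a,b)$ tests both coordinates against the same interval, whose endpoints are within $3/10$ of $k+1/2$ and $k'+1/2$.

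Atom $k'$ passes only the first test, and atom $k$ passes only the second. Every other point of the support passes both tests or neither. Hence the two reversed atoms occupy two cells by themselves.

*Step 2: smoothing.* Add to each observation from component $j$ an independent noise vector, uniform on the ball of radius $\sigma_j<1/10$ in $R^d$. This defines $F_j$, which has a density.

Before the noise is added, almost surely no observation except $b$ lies on a boundary of the chosen partition. The observation $b$ always belongs to the inner cell, by (2.2). We can therefore choose $\sigma_j$ so small that, outside an event of probability $1/j$, no observation from component $j$ changes its cell. Observations from the other components still fail both tests, because of the spacing. The choices of $n_j$ and $\sigma_j$ are thus unaffected by the later components.

At $n=n_j$, with probability at least $1-2/j$, the statistic is at least $(2(1-2\varepsilon)\kappa+o(1))\log n_j$. This exceeds the threshold for all large $j$. ∎
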